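# Dispersion estimates for the hierarchical Cucker–Smale model with time lag and a leader of bounded speed

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a Cucker–Smale flock under hierarchical leadership, with constant delay $\tau\ge0$ and potential $\psi(s)=(1+s^2)^{-\alpha/2}$, $0<\alpha<1$. We ask how fast a free-will leader can stretch the flock if it is only required to have bounded speed. When the hierarchy is a tree, we find the exact worst-case order of the diameter. On the line, the diameter is bounded for $\tau=0$, and the order is $t^{1/(4+3\alpha)}$ for every $\tau>0$. In dimension $d\ge2$ the order is $t^{1/(3-2\alpha)}$ for $\tau=0$. A positive delay lowers this exponent precisely when $\alpha<1/3$, with a second transition at $\alpha=1/4$. For an arbitrary hierarchy, the diameter is $O(t^{1/(2-\alpha)})$ up to logarithms. For $\tau=0$ and $d\ge2$, no smaller exponent is valid for all hierarchies.

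## 1 Introduction

In the model of Cucker and Smale [5], each agent steers its velocity towards those of the others, with a strength that decreases with distance. Shen [16] introduced a version in which influence runs only from higher to lower rank. Pignotti and Reche Vallejo [13] added a time lag.

**Definition 1.1.** The agents $\{1,\dots,N\}$, $N\ge2$, form an **HL-flock** if each $i\ge2$ has a nonempty leader set $\mathcal L(i)\subseteq\{1,\dots,i-1\}$. The flock is a **tree** if each of these sets has one element.

The system of [13] with a free-will leader is, for $x_i,v_i\in\mathbb R^d$ and $t>0$,

$$
\begin{aligned}
&\dot x_i=v_i,\qquad \dot v_1=f,\\
&\dot v_i(t)=\sum_{j\in\mathcal L(i)}\psi\big(|x_j(t-\tau)-x_i(t-\tau)|\big)\big(v_j(t-\tau)-v_i(t)\big),\qquad i\ge2 .
\end{aligned}\tag{1.1}
$$

The acceleration $f$ and the initial data on $[-\tau,0]$ are continuous. We always take

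$$\psi(s)=(1+s^2)^{-\alpha/2},\qquad 0<\alpha<1 .$$

Up to a rescaling of time, this is Shen's potential $H(1+s^2)^{-\beta}$ with $0<\beta<1/2$. The diameter of the flock is $X(t)=\max_{i,j}|x_i(t)-x_j(t)|$.

For $\tau=0$, Shen proved flocking when $|f(t)|=O(t^{-\mu})$ with $\mu>N-1$. The result in [13] covers every delay, under the condition $\mu>\Gamma-1$, where $\Gamma$ is the depth of the flock. In [14], which treats distributed delays, the assumption is $|f|=o(t^{1-N})$ and $t^{N-2}f\in L^1$. For flocking without a free-will leader we refer to [4, 9] and, with delay, to [3, 6, 10, 15]. Control through a leader is studied in [1].

These free-will results all require an integrable acceleration, so the leader must settle on a final velocity. A leader that keeps turning, or keeps dodging predators, is excluded. We retain only the following constraint.

**Definition 1.2.** Agent 1 is a **bounded-speed leader** if $\sup_t|v_1(t)|<\infty$.

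*Can a bounded-speed leader shake off its own flock, and how fast?* We have not found this question in the literature, nor any estimate better than the trivial $X(t)=O(t)$.

On the line and without delay, $X$ stays bounded. In every other case, define $\theta$ by the following table.

| Dimension | Delay | Potential | $\theta$ |
|---|---|---|---|
| $d=1$ | $\tau>0$ | $0<\alpha<1$ | $4+3\alpha$ |
| $d\ge2$ | $\tau=0$ | $0<\alpha<1$ | $3-2\alpha$ |
| $d\ge2$ | $\tau>0$ | $0<\alpha\le1/4$ | $3-\alpha$ |
| $d\ge2$ | $\tau>0$ | $1/4\le\alpha\le1/3$ | $4-5\alpha$ |
| $d\ge2$ | $\tau>0$ | $1/3\le\alpha<1$ | $3-2\alpha$ |

We prove that $X(t)=O(t^{1/\theta})$ for every tree and every bounded-speed leader. Conversely, for every HL-flock and all initial data, some bounded-speed leader achieves $X(t)\ge ct^{1/\theta}$ for large $t$. After an initial manoeuvre, it needs only arbitrarily small oscillations of its velocity. So for trees the delay makes escape possible on the line, while in higher dimensions it slows the fastest escape when $\alpha<1/3$.

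For an arbitrary HL-flock we prove $X(t)\le t^{1/(2-\alpha)+o(1)}$, whatever the depth. For $\tau=0$ and $d\ge2$, this exponent is approached by deep flocks in which each agent has at most two leaders. Additional links can therefore make a flock less cohesive.

Several of the tools are classical. Our functionals are higher-order corrections, in the spirit of averaging theory, of the one-dimensional first integral used in [8], and they are related to the functionals of Ha and Liu [9]. Producing a drift by loops of a control is the basic idea of nonholonomic motion planning [12]; see [2] for Lie brackets in a hierarchy of turning agents. We recover the leader's motion from the follower's as in the theory of flat systems [7], and we use the dyadic argument behind Young's integral [17].

Section 2 contains the basic properties of (1.1) and two Lyapunov-type functionals. The result for trees is proved in Section 3, and general hierarchies are treated in Section 4.

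## 2 Preliminary results

We set

$$m=1/\psi,\qquad M=m+\tau,\qquad \Phi(s)=\int_0^s\psi,\qquad Dw(t)=w(t)-w(t-\tau).$$

As $s\to\infty$, we have $M^{(l)}(s)=O(s^{\alpha-l})$ and $M'(s)\sim\alpha s^{\alpha-1}$. The letters $c,C$ denote positive constants that may change from line to line.

**Proposition 2.1.** *If the leader's speed and all initial speeds are at most $U$, then $|v_i(t)|\le U$ for all $i$ and $t$. If moreover $d=1$ and $\tau=0$, then $X$ is bounded.*

*Proof.* By variation of constants, $v_i(t)$ is a weighted average of $v_i(0)$ and of earlier velocities of the leaders of $i$. The first claim follows by induction on $i$.

If $d=1$ and $\tau=0$, then $v_i-\sum_{j\in\mathcal L(i)}\Phi(x_j-x_i)$ is constant (cf. [8]). The function $\Phi$ is odd, increasing and unbounded. Hence $x_i$ stays within a bounded distance of the interval spanned by its leaders, and induction gives the second claim. ∎

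Consider now a **link**, that is, a pair $i,j$ with $\mathcal L(i)=\{j\}$. Put $x=x_j-x_i$ and $w(t)=v_i(t+\tau)$. For $t>0$, system (1.1) gives

$$v_j=w+m(|x|)\dot w,\qquad \dot x=m(|x|)\dot w+Dw. \tag{2.1}$$

If the speeds are at most $U$, then $|\dot x|\le2U$ and $|\dot w|\le2U\psi(|x|)$. We say that the link is **at rest** at time $t$ if $w=0$ on $[t-2\tau-1,t]$.

Agents 1 and 2 form a link in every HL-flock. For this link we may prescribe $w$ instead of $f$.

**Lemma 2.2.** *Let $i=2$, $j=1$, and let $f=0$ on $[0,1]$. Every $C^2$ continuation of $w$ beyond $t=1$ is produced by a continuous continuation of $f$.*

*Proof.* By (2.1), $w$ is $C^2$ on $(0,1]$. Given its continuation, the second equation of (2.1) determines $x$ for all times, since $x\mapsto m(|x|)$ is smooth and globally Lipschitz. The first equation then defines $v_1\in C^1$. With $f=\dot v_1$, this solves (1.1) for agents 1 and 2. ∎

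The next two propositions apply at times $t>2\tau$ at which $|x(t)|\ge R_0$. The threshold $R_0$ and the error terms depend only on $\alpha$, $\tau$ and a bound $U$ for $|v_j|$ and $|w|$ on $[t-2\tau,t]$.

We first remove from $x$ its reversible response to $w$. Define

$$\sigma=\int_{t-\tau}^t\big(w(s)-w(t)\big)\,ds,\qquad z=x-M(|x|)w-\sigma,$$

$$\rho=|z|,\qquad \nu=z/\rho,\qquad p=\nu\cdot w,\qquad q=\tfrac12\big(|w|^2-p^2\big).$$

**Proposition 2.3.** *We have $z=x+O(|x|^\alpha)$ and $\dot z=O(\rho^{\alpha-1})$. There is a functional $E=|x|+O(|x|^\alpha)$, equal to $|x|$ at rest, such that*

$$\dot E=b(\rho)\,q\,\dot p-\tfrac12M'(\rho)(Dp)^2+O\big(\rho^{-2}+\rho^{3\alpha-3}\big), \tag{2.2}$$

*where $b(\rho)=M'(\rho)M(\rho)^2/\rho\sim\alpha\rho^{3\alpha-2}$.*

*Proof.* Since $\dot\sigma=Dw-\tau\dot w$, equation (2.1) gives

$$\dot z=-w\,\frac{d}{dt}M(|x|). \tag{2.3}$$

The claims about $z$ follow, and so does $\dot\nu=O(\rho^{\alpha-2})$. With $\eta=\int_{t-\tau}^t(p(s)-p(t))\,ds$, we deduce

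$$\dot p,\ \dot q,\ \sigma,\ \eta=O(\rho^{-\alpha}),\qquad \nu\cdot\sigma=\eta+O(\rho^{\alpha-2}). \tag{2.4}$$

From now on $M$ and its derivatives are evaluated at $\rho$ unless indicated otherwise. Let

$$h=M(|x|)-M=O(\rho^{2\alpha-1}),\qquad P=\frac{p}{1+M'p}.$$

By (2.3), $\dot\rho=-p(M'\dot\rho+\dot h)$, that is, $\dot\rho=-P\dot h$. Moreover,

$$\dot P=\frac{\dot p-p^2M''\dot\rho}{(1+M'p)^2}=(1-2M'p)\dot p+O(\rho^{\alpha-2}).$$

Therefore

$$\frac d{dt}(\rho+Ph)=h(1-2M'p)\dot p+O(\rho^{3\alpha-3}). \tag{2.5}$$

To expand $h$, put $\mathcal E=\rho^{-1}+\rho^{3\alpha-2}$. From $x=z+(M+h)w+\sigma$, (2.4) and the second-order expansion of the norm, we get

$$|x|-\rho=(M+h)p+\eta+M^2q/\rho+O(\mathcal E). \tag{2.6}$$

In particular $|x|-\rho=Mp+O(\rho^{1-\alpha}\mathcal E)$, and hence $h=MM'p+O(\mathcal E)$. Insert this in (2.6) and use

$$h=M'(|x|-\rho)+\tfrac12M''(|x|-\rho)^2+O(\rho^{4\alpha-3}).$$

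The result is

$$h(1-2M'p)=MM'p+\big(\tfrac12M^2M''-MM'^2\big)p^2+M'\eta+bq+O(\rho^{\alpha-1}\mathcal E). \tag{2.7}$$

Next, $W=\frac12\int_{t-\tau}^t(p(s)-p(t))^2ds$ satisfies $\dot W=-\frac12(Dp)^2-\eta\dot p$. We define

$$E=\rho+Ph-\tfrac12MM'p^2-\tfrac13\big(\tfrac12M^2M''-MM'^2\big)p^3+M'W .$$

In the last three terms, differentiating the coefficients costs $O(\rho^{3\alpha-3})$, because $\dot\rho=O(\rho^{\alpha-1})$. The error in (2.7), multiplied by $\dot p$, is $O(\mathcal E/\rho)$. Thus (2.5) and (2.7) give (2.2). ∎

On the line $q=0$, and a finer expansion is needed. Define the mean and the central moments of $w$ over the delay window:

$$\bar w(t)=\frac1\tau\int_{t-\tau}^tw(s)\,ds,\qquad V_l(t)=\int_{t-\tau}^t\big(w(s)-\bar w(t)\big)^l\,ds .$$

**Proposition 2.4.** *Let $d=1$, $\tau>0$ and, after a reflection if necessary, $x>0$. There is a functional $E=x+O(x^\alpha)$, equal to $x$ at rest, such that, as $x\to\infty$,*

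$$\dot E=-\Big(\frac\alpha2+o(1)\Big)x^{\alpha-1}(Dw)^2-\frac{\alpha(1-\alpha)}2\,x^{\alpha-2}\,V_2\,Dw+o(x^{-2-\alpha})\,|Dw| . \tag{2.8}$$

*Proof.* Put $\xi=w-\bar w$, $Y=\Phi(x)-\xi$, $g=\psi\circ\Phi^{-1}$ and $G=1/(1+\tau g)$. Then $\xi,Dw=O(x^{-\alpha})$ and $V_l=O(x^{-l\alpha})$. We have $g'(\Phi(s))=-\alpha s/(1+s^2)$. Hence, at points within a bounded distance of $\Phi(x)$,

$$g\sim x^{-\alpha},\qquad g'\sim-\alpha x^{-1},\qquad g''\sim\alpha x^{\alpha-2},\qquad g'''=O(x^{2\alpha-3}).$$

Below, functions without an argument are evaluated at $Y$. By (2.1),

$$\dot Y=\Big(\frac1\tau+g(Y+\xi)\Big)Dw=\Big(\frac1{\tau G}+O(x^{-1-\alpha})\Big)Dw .$$

Let $\Lambda$ be a primitive of $G$. Then

$$\frac d{dt}\big(\Lambda(Y)-\bar w\big)=G\big(g(Y+\xi)-g\big)Dw=G\big(g'\xi+\tfrac12g''\xi^2\big)Dw+O(x^{-3-\alpha})|Dw| .$$

Direct differentiation gives $\dot V_l=\xi^l-(\xi-Dw)^l-lV_{l-1}Dw/\tau$, with $V_1=0$. Therefore

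$$\dot V_2=2\xi Dw-(Dw)^2,\qquad \dot V_3=3\xi^2Dw-3V_2Dw/\tau+O(x^{-\alpha})(Dw)^2 .$$

Set $F=\Lambda(Y)-\bar w-\frac12Gg'V_2-\frac16Gg''V_3$. In $\dot F$ the terms containing $\xi$ cancel, and

$$\dot F=\tfrac12Gg'(Dw)^2+\frac1{2\tau}\Big(Gg''-\frac{(Gg')'}G\Big)V_2Dw+O\big(x^{-2}(Dw)^2+x^{-3-\alpha}|Dw|\big).$$

Since $G'=-\tau g'G^2$ and $G-1=-\tau gG$, the coefficient of $V_2Dw$ equals

$$\tfrac12G\,(g'^2-gg'')\sim-\tfrac12\alpha(1-\alpha)x^{-2}.$$

Finally, let $E=(\Lambda\circ\Phi)^{-1}(F)$. We have $(\Lambda\circ\Phi)'=1/M$ and $F=\Lambda(\Phi(x))+O(1)$. Hence $E=x+O(x^\alpha)$ and $\dot E=M(E)\dot F$, which gives (2.8). ∎

For the constructions below, we fix $\phi,\chi\in C_c^\infty(0,1)$ such that

$$\chi\ge0,\qquad \int\chi\phi'=0,\qquad \int\chi^2\phi'>0 . \tag{2.9}$$

For instance, let $\phi'=1$ on one interval and $\phi'=-1$ on another. Let $\chi$ consist of one bump in each, with equal integrals, the first much narrower than the second.

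## 3 The dispersion result for trees

**Theorem 3.1.** *Assume $d\ge2$ or $\tau>0$, and let $\theta$ be given by the table in Section 1.*

*(i) For every tree, all initial data and every bounded-speed leader, $X(t)=O(t^{1/\theta})$.*

*(ii) For every HL-flock, all initial data and every $\varepsilon>0$, there are a bounded-speed leader, a vector $v_*$ and $c>0$ such that, for all large $t$,*

$$|v_1(t)-v_*|+|f(t)|\le\varepsilon\qquad\text{and}\qquad |x_1(t)-x_2(t)|\ge c\,t^{1/\theta}.$$

*Proof of (i).* It suffices to bound $|x|$ for each link. By Proposition 2.1, the speeds are bounded. We exhibit a functional $E$, comparable to $|x|$ when $|x|\ge R_0$, such that

$$\dot E\le CE^{1-\theta}. \tag{3.1}$$

Integrating $\frac d{dt}E^\theta\le C$ from the last time at which $|x|=R_0$, or from $t=2\tau$, then proves the claim.

If $d=1$, then (2.8) gives

$$\dot E\le-\tfrac\alpha4x^{\alpha-1}(Dw)^2+Cx^{-2-\alpha}|Dw|\le Cx^{-3-3\alpha},$$

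which is (3.1).

If $d\ge2$, then (2.2) and (2.4) give $\dot E\le C\rho^{2\alpha-2}$. This is (3.1) when $\tau=0$ or $\alpha\ge1/3$. In the remaining case we use $\tau\dot p=Dp-\dot\eta$. By (2.4), $\eta\frac d{dt}(bq)=O(\rho^{\alpha-2})$, so

$$\frac d{dt}\Big(E+\frac{bq\eta}\tau\Big)\le\frac{bq}\tau Dp-\tfrac12M'(Dp)^2+C\rho^{\alpha-2}\le C\big(\rho^{5\alpha-3}+\rho^{\alpha-2}\big).$$

The correction $bq\eta/\tau$ is bounded, so the corrected functional satisfies (3.1).

*Proof of (ii).* By Lemma 2.2, we may prescribe $w$ for the link between agents 1 and 2.

**Step 1: reduction to cycles.** First make $w$ constant. Then increase it monotonically by a large amount $L$ in a fixed direction, and hold it at its new value $v_*$. By (2.1) and $m\ge1$, this moves $x$ by at least $L$. System (1.1) is Galilean invariant, so we pass to the frame moving with velocity $v_*$. The link is now at rest, with $|x|$ as large as we wish.

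We may assume $\varepsilon$ small. Suppose the link is at rest with $|x|=R$ large. We will continue $w$ for a time $T=T(R)$, ending at rest, so that, with time counted from the start of this cycle,

$$R/2\le|x|\le2R\ \text{ on }[0,T],\qquad |x(T)|\ge R+c\,TR^{1-\theta}. \tag{3.2}$$

All our cycles satisfy $|w|\le C\varepsilon$ and $|\dot w|+|\ddot w|\le C\varepsilon R^{-\alpha}$, with $C$ independent of $\varepsilon$. By (2.1), $|v_1|+|f|\le C\varepsilon$ as long as $|x|\le2R$. This is the required bound after renaming $\varepsilon$. It also allows us to use Section 2 with $U=1$.

Concatenate such cycles. By (3.2) and convexity, $R_{k+1}^\theta\ge R_k^\theta+cT_k$, so $R_{k+1}^\theta\ge c(T_1+\dots+T_k)$. During the $k$-th cycle $|x|\ge R_{k+1}/4$, and (ii) follows. It remains to prove (3.2). We write $\omega=2\pi/\tau$ when $\tau>0$, and we evaluate $\phi,\chi$ at $t/T$.

**Step 2: a cycle on the line.** Let $x(0)=R$ and take

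$$w=\varepsilon\big(-\phi+R^{-\alpha}\chi\sin\omega t\big),\qquad T=KR^{1+2\alpha},$$

where $K\ge1$ is a constant. The fast oscillation has period $\tau$. Hence, uniformly in $t$ as $R\to\infty$,

$$Dw=-\frac{\varepsilon\tau}T\big(\phi'+o(1)\big),\qquad V_2=\frac{\varepsilon^2\tau}{2}R^{-2\alpha}\big(\chi^2+o(1)\big).$$

By (2.1), $|\Phi(x)-\Phi(R)|\le|w|+\int|Dw|\le C$, so $x=R+O(R^\alpha)$. Integrating (2.8) and using (2.9), we find

$$x(T)-R\ge R^{-2-\alpha}\big(c\varepsilon^3-C\varepsilon^2/K-o(1)\big).$$

For large $K$ this gives (3.2), because $TR^{1-\theta}=KR^{-2-\alpha}$.

**Step 3: cycles in dimension $d\ge2$.** Choose orthonormal vectors $e_1,e_2$ with $x(0)=Re_1$. We take $w=w_1e_1+w_2e_2$ and $T\le R$. The bound on $\dot z$ and a continuity argument show that $x$ and $z$ stay within $O(R^\alpha)$ of $Re_1$. Thus $\nu=e_1+O(R^{\alpha-1})$ and $\dot\nu=O(R^{\alpha-2})$. It follows that

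$$b(\rho)q\dot p=\tfrac12b(R)w_2^2\dot w_1+O(R^{3\alpha-3}),\qquad |Dp|\le|Dw|+CR^{\alpha-2}.$$

In each row of the table with $d\ge2$, we have $\theta<\min\{3,4-3\alpha\}$. Integrating (2.2) therefore gives

$$|x(T)|-R\ge\frac{b(R)}2\int_0^Tw_2^2\dot w_1\,dt-CR^{\alpha-1}\int_0^T|Dw|^2dt-o\big(TR^{1-\theta}\big). \tag{3.3}$$

Suppose first that $\tau=0$ or $\alpha\ge1/4$. Take $w_1=\varepsilon\phi$, $w_2=\varepsilon\chi$ and

$$T=R^\alpha\quad\text{if }\tau=0,\qquad T=K\max\{R^\alpha,R^{1-2\alpha}\}\quad\text{if }\tau>0 .$$

The first term of (3.3) is at least $c\varepsilon^3R^{3\alpha-2}$. The second vanishes if $\tau=0$, and otherwise has size at most $C\varepsilon^2R^{3\alpha-2}/K$. In each case $TR^{1-\theta}$ is a constant multiple of $R^{3\alpha-2}$, so (3.2) holds for large $K$.

Suppose now that $\tau>0$ and $\alpha<1/4$. Take $T=R$ and

$$w_1=\varepsilon R^{-\alpha}\chi\sin\omega t,\qquad w_2=\varepsilon\chi\,\big(1+R^{-\alpha}\cos\omega t\big).$$

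Then $|Dw|\le C/R$. The mean of $(1+R^{-\alpha}\cos\omega t)^2\cos\omega t$ over a period is $R^{-\alpha}$. Integrating the oscillating terms by parts, we obtain

$$\int_0^Tw_2^2\dot w_1\,dt=\varepsilon^3\omega R^{1-2\alpha}\int\chi^3+O(1).$$

So the first term of (3.3) is at least $cR^{\alpha-1}=cTR^{1-\theta}$, and the second is $O(R^{\alpha-2})$. This proves (3.2). ∎

**Remark 3.2.** The negative squares in (2.2) and (2.8) are an attraction created by the delay. When $d\ge2$ and $\alpha<1/3$, this attraction forces the leader to slow down its loops. It does not see oscillations of period $\tau$, and for $\alpha<1/4$ these become the better strategy. On the line, such oscillations make the variance $V_2$ a second control, which takes the place of the missing transversal direction.

## 4 Dispersion under a general hierarchy

An agent with several leaders does not satisfy (2.1). Nevertheless, there is a bound whose exponent does not depend on the hierarchy.

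**Theorem 4.1.** *Let $d\ge1$ and $\tau\ge0$. For every HL-flock, all initial data and every bounded-speed leader, there is $C$ such that*

$$X(t)^{2-\alpha}\le C\,t\,(\log t)^{2N-2},\qquad t\ge3 .$$

*Proof.* Fix $T\ge3$; the constants below do not depend on $T$. Write $[y]_J$ for the $\frac12$-Hölder seminorm on an interval $J\subseteq[0,T]$.

We first record an estimate of Young type. If $[a]_J\le A$, $[\zeta]_J\le B$ and $|\dot\zeta|\le B$ on $J=[s,t]$, then

$$\Big|\int_s^t\big(a-a(s)\big)\,d\zeta\Big|\le CAB\,(t-s)\log T . \tag{4.1}$$

Indeed, the left Riemann sum for the trivial partition is zero. Each dyadic refinement changes the sum by at most $AB(t-s)/2$. After $\lceil\log_2T\rceil$ refinements the mesh is at most 1, and the sum is within $AB(t-s)$ of the integral.

Put $y_i=x_i-x_1$ and $R=1+\max_{[0,T]}X$. We prove by induction that

$$[y_i]_{[0,T]}\le R^{\alpha/2}(C\log T)^{i-1}. \tag{4.2}$$

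This gives $R\le1+X(0)+2R^{\alpha/2}(C\log T)^{N-1}T^{1/2}$, and hence the theorem. The case $i=1$ is trivial. Assume that $[y_j]_{[0,T]}\le H$ for all $j<i$, where $H\ge R^{\alpha/2}$.

**Step 1: motion far from the leaders.** Let $J$ be an interval on which $|y_i-y_j|\ge\lambda$ for every $j\in\mathcal L(i)$, and put $B=H+[y_i]_J$. Set

$$w(t)=v_i(t+\tau),\qquad \psi_j=\psi(|y_j-y_i|),\qquad \zeta_j(t)=y_j(t)-y_i(t)-\int_t^{t+\tau}v_i .$$

Then (1.1) reads $\dot w=\sum_j\psi_j\dot\zeta_j$. The integral in $\zeta_j$ is bounded and Lipschitz, so $[\zeta_j]_J$ and $|\dot\zeta_j|$ are at most $CB$. Also $[\log\psi_j]_J\le B/\lambda$.

Suppose that $B|J|^{1/2}\le\lambda$. For $s\in J$, the ratio $\psi_j/\psi_j(s)$ is then at most $e$ on $J$, and its seminorm is at most $eB/\lambda$. By (4.1), for $s<t$ in $J$,

$$w(t)-w(s)=\sum_j\psi_j(s)\Big(\zeta_j(t)-\zeta_j(s)+O\big(\lambda^{-1}B^2(t-s)\log T\big)\Big).$$

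Since $\psi_j\ge R^{-\alpha}$ and $|\dot w|\le C\sum_j\psi_j$, we also have

$$\frac{|w(t)-w(s)|}{\sum_j\psi_j(s)}\le C\min\{R^\alpha,t-s\}\le CH(t-s)^{1/2}.$$

Solving for $y_i(t)-y_i(s)$, we find a constant $C_1\ge1$ such that

$$B\le C_1H+C_1\lambda^{-1}B^2|J|^{1/2}\log T\qquad\text{whenever }B|J|^{1/2}\le\lambda . \tag{4.3}$$

Assume now that $\lambda\ge8C_1^2H|J|^{1/2}\log T$. Then (4.3) excludes the value $B=2C_1H$ on every subinterval of $J$. As the subinterval grows from a point, $B$ varies continuously from $H$, because $y_i$ is Lipschitz. Hence $B<2C_1H$, and $y_i$ moves by at most $\lambda/4$ on $J$.

**Step 2: arbitrary motion.** Fix $s<t$ in $[0,T]$, and let $\lambda=8C_1^2H(t-s)^{1/2}\log T$. Each $y_j$ with $j\in\mathcal L(i)$ moves by at most $\lambda$ on $[s,t]$. Put $\varrho(t')=|y_i(t')-y_i(s)|$, and suppose that $\varrho(t)\ge5N\lambda$.

Remove from $[0,\varrho(t)]$ the open intervals of radius $2\lambda$ centred at the numbers $|y_j(s)-y_i(s)|$, $j\in\mathcal L(i)$. There are fewer than $N$ of them, so a closed interval of length $\lambda$ remains. Choose $J\subseteq[s,t]$ on which $\varrho$ crosses this interval without leaving it. On $J$, agent $i$ is at distance at least $\lambda$ from all its leaders, and $y_i$ moves by at least $\lambda$. This contradicts Step 1.

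Thus $[y_i]_{[0,T]}\le40NC_1^2H\log T$, which proves (4.2). ∎

**Theorem 4.2.** *Let $d\ge2$, $\tau=0$ and $\gamma<1/(2-\alpha)$. There are $N$, initial data and a leader with bounded speed and bounded acceleration such that the HL-flock*

$$\mathcal L(k)=\{1,k-1\},\qquad k=2,\dots,N,$$

*satisfies $X(t)\ge t^\gamma$ for all large $t$.*

*Proof.* We place the agents on a spiral with widely separated radii and make it turn almost rigidly. The turning pushes every agent outwards.

We work in a plane, identified with $\mathbb C$, and write $Y\wedge Z=\operatorname{Im}(\bar YZ)$. Put

$$u=v_1,\qquad y_k=x_1-x_k,\qquad z_k=y_k-\tfrac12y_{k-1},\qquad r_k=|z_k| .$$

Then $\dot y_k=u-v_k$, and

$$\dot v_2=\psi(|y_2|)\dot y_2,\qquad \dot v_k=\sum_\pm\psi(|y_k^\pm|)\,\dot y_k^\pm\quad(k\ge3),\qquad y_k^\pm=z_k\pm\tfrac12y_{k-1}. \tag{4.4}$$

Fix a small $\kappa\in(0,1/3)$ and set

$$g_k=\frac1{3-3\alpha}+\frac{(k-2)\kappa}{1+\alpha}.$$

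Let $N$ be the largest integer with $(2-2\alpha)g_N<1-\kappa$.

The motion consists of rounds, indexed by $n\ge n_0$. Let $\vartheta=n^{\kappa-1}$, $\Theta_{n_0}=0$ and $\Theta_{n+1}=\Theta_n+\vartheta$. We show by induction that, at the start of round $n$ and for $2\le k\le N$,

$$K^{-1}\le r_kn^{-g_k}\le K,\qquad \Big|\arg z_k-\frac{k\pi}2-\Theta_n\Big|\le\frac1{10},\qquad |v_k|\le\frac1n . \tag{4.5}$$

Initially we take $z_k=\mathrm i^kn_0^{g_k}$ and zero velocities. The symbols $O$, $o$, $\asymp$, $\ll$ refer to $n\to\infty$ and may depend on $K$, whereas the constants $c,C$ do not. We choose $K$ in Step 5, and $n_0$ last.

With $\delta_k=r_{k-1}/r_k$, condition (4.5) implies

$$\delta_k^{1+\alpha}\vartheta\asymp r_2^{3\alpha-3}\asymp\frac1n\gg\vartheta^2,\qquad n^{-1/3}\ll r_2^{2-2\alpha}\vartheta\ll\dots\ll r_N^{2-2\alpha}\vartheta\ll1 . \tag{4.6}$$

Time is counted from the start of the round. Coefficients such as $r_k$ and $z_k$ are taken at that time, and $\Delta$ denotes the increment over the round.

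**Step 1: the round.** Let $A_2=\psi(r_2)$, and $A_k=2\psi(r_k)$ for $k\ge3$. Thus $A_k/A_{k-1}=o(1)$. The round lasts $A_N^{-1}\log^2n$, and the leader's velocity is

$$u(t)=\sum_{k=2}^N(\ell_k+\ell_k')(A_kt),\qquad \ell_k=a^k\,\frac{z_2}{r_2}\,\big(\phi+\mathrm i(\chi-\lambda_k\phi')\big).$$

Here $a$ is a small constant and the parameters $\lambda_k$ lie in $[-\lambda_0,\lambda_0]$. By (2.9), we can fix $\lambda_0>0$ so that $\int(\chi-\lambda\phi')^2\phi'\ge c$ for $|\lambda|\le\lambda_0$. The speed and the acceleration of the leader are bounded uniformly in $n$.

Put $Y_k=y_k-y_k(0)$ and $Z_k=A_kY_k$, with $Z_1=0$. As long as $|Y_j|\le r_j/4$ for all $j\ge2$, equation (4.4) gives

$$\frac d{dt}|\dot y_k|\le|\dot u|-\tfrac12A_k|\dot y_k|+2A_k|\dot y_{k-1}|$$

almost everywhere. Hence

$$\int_{t_0}^t|\dot Z_k|\le2|\dot y_k(t_0)|+2\int_{t_0}^t|\dot u|+o(1)\int_{t_0}^t|\dot Z_{k-1}| . \tag{4.7}$$

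By induction on $k$, the path $Z_k$ has length $O(1)$ and $Y_k$ has length $O(r_k^\alpha)$. So the condition $|Y_j|\le r_j/4$ holds throughout the round.

Integrating (4.4) with frozen coefficients makes an error $O(r_k^{\alpha-1})=O(n^{-1/3})$. Therefore

$$v_k=(1+o(1))Z_k+o(1)Z_{k-1}+O(n^{-1/3}), \tag{4.8}$$

where the two coefficients are real and constant in time.

After time $1/A_N$ we have $u=0$. Every agent follows the leader directly, so $\max_k|v_k|$ then decays exponentially at rate at least $A_N/4$. At the end of the round $|v_k|\le1/(n+1)$, and (4.8) gives $\Delta Z_k=O(n^{-1/3})$.

**Step 2: choice of the parameters.** For paths starting at the origin, define the symmetric form

$$\langle Y,Z\rangle=\frac14\int\big(Y\wedge dZ+Z\wedge dY\big).$$

Thus $\langle Y,Y\rangle$ is the signed area swept by $Y$. Put $s_{jk}=\langle Z_j,Z_k\rangle$ and $Q=\int(Z_2^\perp)^2dZ_2^\parallel$, where the components are taken along $z_2$ and $\mathrm iz_2$.

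In the variable $s=A_kt\in[0,1]$, (4.8) gives $dZ_k/ds=u-Z_k+o(1)$. Moreover, $u=\ell_k+\ell_k'$ outside an interval of length $o(1)$. Hence $Z_k-\ell_k=o(1)$ in $W^{1,1}(0,1)$, and both $Z_k$ and $\dot y_k$ are $o(1)$ at $s=1$. By (4.7), the rest of the path $Z_k$ has length at most $Ca^{k+1}+o(1)$. Consequently, with $C$ independent of $a$,

$$\Big|s_{kk}-a^{2k}\lambda_k\int\phi'^2\Big|\le Ca^{2k+2}+o(1),\qquad \Big|Q-a^6\int(\chi-\lambda_2\phi')^2\phi'\Big|\le Ca^9+o(1).$$

Fix $a$ small. Then $c\le Q\le C$, and $\pm s_{kk}\ge c$ whenever $\lambda_k=\pm\lambda_0$.

Let $\vartheta_k=2\vartheta$ if $\arg z_k\le k\pi/2+\Theta_n$, and $\vartheta_k=\vartheta/2$ otherwise. We use the Poincaré–Miranda theorem [11]: a continuous map from a cube in $\mathbb R^l$ to $\mathbb R^l$ has a zero if each component has opposite signs on the corresponding pair of opposite faces. By (4.6), $A_k^2r_k^2\vartheta_k=o(1)$. So we can choose $\lambda_2,\dots,\lambda_N$ such that

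$$s_{kk}=A_k^2r_k^2\vartheta_k/\alpha,\qquad k=2,\dots,N . \tag{4.9}$$

**Step 3: the two areas of an agent.** Since $\dot y_k-\dot y_j=v_j-v_k$, for $2\le j<k$ we have the exact identity

$$\int(v_k-v_j)\wedge d\Big(Z_k-\frac{A_k}{A_j}Z_j\Big)=0 .$$

Insert (4.8) and use $\int Y\wedge dZ=2\langle Y,Z\rangle+\frac12\Delta Y\wedge\Delta Z$. We obtain

$$s_{jk}=s_{kk}+o(S_k)+O(n^{-1/3}),\qquad S_k=\max_{l,l'\le k}|s_{ll'}| .$$

By (4.6) and (4.9), $n^{-1/3}\ll s_{22}\ll\dots\ll s_{NN}$. It follows that $S_k=O(s_{kk})$, and then that $s_{jk}=(1+o(1))s_{kk}$.

For $k\ge3$, let $\mathcal A^\pm$ be the areas swept by $y_k^\pm-y_k^\pm(0)$, that is, by $Y_k$ and $Y_k-Y_{k-1}$. Then

$$\mathcal A^+=\frac{r_k^2\vartheta_k}\alpha,\qquad \mathcal A^+-\mathcal A^-=\frac{2s_{k-1,k}}{A_{k-1}A_k}-\frac{s_{k-1,k-1}}{A_{k-1}^2}=(2+o(1))\frac{A_k}{A_{k-1}}\,\mathcal A^+ . \tag{4.10}$$

**Step 4: the displacement.** Let $y$ be a path of length $O(r^\alpha)$ starting at $y^0$, with $|y^0|\asymp r$. Let $\mathcal A$ be the area swept by $Y=y-y^0$. Then

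$$\int(y^0\cdot Y)\,dY=\mathrm i\mathcal Ay^0+\tfrac12(y^0\cdot\Delta y)\Delta y .$$

A first-order expansion of $\psi(|y|)$ therefore gives

$$\int\psi(|y|)\,dy=\psi(|y^0|)\Big[\Delta y-\frac{\mathrm i\alpha\mathcal A\,y^0}{1+|y^0|^2}+O\Big(\frac{|\Delta y|^2}r+r^{3\alpha-2}\Big)\Big]. \tag{4.11}$$

We apply this to (4.4), noting that $\Delta v_k=O(1/n)=o(r_k^{2\alpha-2})$.

For $k=2$ we get $\Delta z_2/z_2=\mathrm i\vartheta_2+o(\vartheta)$. To find the radial part, we expand once more, with $r=r_2$:

$$\psi(|y_2|)=\psi(r+Y_2^\parallel)+\frac{\psi'(r)}{2r}(Y_2^\perp)^2+O(r^{2\alpha-3}).$$

Integrating against $dY_2^\parallel$ yields

$$\Phi(r+\Delta Y_2^\parallel)-\Phi(r)=\frac\alpha2\big(Q+o(1)\big)r^{2\alpha-2}.$$

Since $\Delta r=\Delta Y_2^\parallel+O(r\vartheta^2)$, we conclude from (4.6) that

$$c\le\Delta\big(r_2^{3-3\alpha}\big)\le C . \tag{4.12}$$

Now let $k\ge3$, and assume inductively that $\Delta y_{k-1}=O(r_{k-1}\vartheta)$. Add the identities (4.11) for $y_k^+$ and $y_k^-$, and divide by $z_k\sum_\pm\psi(|y_k^\pm|)$. With real numbers $c_\pm=1+O(\delta_k)$, this gives

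$$\frac{\Delta z_k}{z_k}=\frac{\mathrm i\alpha}{2r_k^2}\sum_\pm c_\pm\mathcal A^\pm\Big(1\pm\frac{y_{k-1}}{2z_k}\Big)+O\Big(\delta_k^2\vartheta+\frac{|\Delta z_k|^2}{r_k^2}+r_k^{3\alpha-3}\Big).$$

Since $\Delta z_k=o(r_k)$, it follows that $\Delta z_k=O(r_k\vartheta)$. Hence $\Delta y_k=O(r_k\vartheta)$, and by (4.6) the error term is $o(1/n)$. Taking imaginary and real parts, and using (4.10) and $\delta_k=o(A_k/A_{k-1})$, we get

$$\Delta\arg z_k=\vartheta_k+o(\vartheta),\qquad \frac{\Delta r_k}{r_k}=\Big(\frac12+o(1)\Big)\frac{A_k}{A_{k-1}}\,\vartheta_k\operatorname{Re}\frac{\mathrm iy_{k-1}}{z_k}+o\Big(\frac1n\Big).$$

We have $y_{k-1}=(1+o(1))z_{k-1}$. By the angle condition in (4.5), the real part above lies between $\delta_k/2$ and $2\delta_k$. Also $c\delta_k^\alpha\le A_k/A_{k-1}\le C\delta_k^\alpha$. By (4.6), therefore,

$$c\,r_{k-1}^{1+\alpha}\vartheta\le\Delta\big(r_k^{1+\alpha}\big)\le C\,r_{k-1}^{1+\alpha}\vartheta . \tag{4.13}$$

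**Step 5: conclusion.** The choice of $\vartheta_k$ preserves the angle condition in (4.5), and Step 1 gives the condition on the velocities. For the radii, sum (4.12) over the rounds, and then (4.13) for $k=3,\dots,N$ in turn. Since $(1+\alpha)g_{k-1}+\kappa=(1+\alpha)g_k$, the numbers $r_kn^{-g_k}$ stay between positive constants that depend only on $c,C,\alpha,\kappa$. We choose $K$ accordingly and then $n_0$ large. This closes the induction.

During round $n$ we have $X\ge r_N/2\asymp n^{g_N}$, and the round ends at a time $O(n^{1+\alpha g_N}\log^2n)$. Thus $X(t)\ge t^\gamma$ for large $t$ whenever $\gamma<g_N/(1+\alpha g_N)$. As $\kappa\to0$, we have $g_N\to1/(2-2\alpha)$, and this ratio tends to $1/(2-\alpha)$. ∎

**Remark 4.3.** The hierarchy of Theorem 4.2 is the union of two trees, the chain $\mathcal L(k)=\{k-1\}$ and the star $\mathcal L(k)=\{1\}$. For $\tau=0$ and $d\ge2$, each has exponent $1/(3-2\alpha)<1/(2-\alpha)$. So giving every member of a long chain direct access to the leader makes the worst-case dispersion strictly faster. In particular, the tree assumption cannot be dropped from Theorem 3.1(i).

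**Remark 4.4.** We do not determine the exact exponent of a given hierarchy that is not a tree, and Theorem 4.2 leaves open whether $1/(2-\alpha)$ is optimal when $\tau>0$. For $d\ge2$ or $\tau>0$, Theorems 3.1(ii) and 4.1 place the worst-case exponent of every HL-flock in the interval $[1/\theta,\,1/(2-\alpha)]$.

## References

[1] A. Borzì and S. Wongkaew. Modeling and control through leadership of a refined flocking system. *Math. Models Methods Appl. Sci.*, 25:255–282, 2015.

[2] V. Boulard, A. Hayat, B. Piccoli and E. Trélat. Lie-Lions brackets of nonlocal vector fields. arXiv:2611.12108.

[3] C. Cicolani. Flocking and mean-field analysis of delayed leader-follower Cucker-Smale system. arXiv:2606.18116.

[4] F. Cucker and J.-G. Dong. On the critical exponent for flocks under hierarchical leadership. *Math. Models Methods Appl. Sci.*, 19:1391–1404, 2009.

[5] F. Cucker and S. Smale. Emergent behavior in flocks. *IEEE Trans. Automat. Control*, 52:852–862, 2007.

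[6] J.-G. Dong, S.-Y. Ha and D. Kim. Interplay of time-delay and velocity alignment in the Cucker-Smale model on a general digraph. arXiv:1812.00857.

[7] M. Fliess, J. Lévine, P. Martin and P. Rouchon. Flatness and defect of non-linear systems: introductory theory and examples. *Internat. J. Control*, 61:1327–1361, 1995.

[8] S.-Y. Ha, J. Kim, J. Park and X. Zhang. Complete cluster predictability of the Cucker-Smale flocking model on the real line. *Arch. Ration. Mech. Anal.*, 231:319–365, 2019.

[9] S.-Y. Ha and J.-G. Liu. A simple proof of the Cucker-Smale flocking dynamics and mean-field limit. *Commun. Math. Sci.*, 7:297–325, 2009.

[10] J. Haskovec and M. Rodriguez Cartabia. Flocking with finite communication speed: a Doppler-inspired Lyapunov approach. arXiv:2610.33170.

[11] W. Kulpa. The Poincaré–Miranda theorem. *Amer. Math. Monthly*, 104:545–550, 1997.

[12] R. M. Murray and S. S. Sastry. Nonholonomic motion planning: steering using sinusoids. *IEEE Trans. Automat. Control*, 38:700–716, 1993.

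[13] C. Pignotti and I. Reche Vallejo. Flocking estimates for the Cucker-Smale model with time lag and hierarchical leadership. *J. Math. Anal. Appl.*, 464:1313–1332, 2018.

[14] C. Pignotti and I. Reche Vallejo. Asymptotic analysis of a Cucker-Smale system with leadership and distributed delay. In *Trends in Control Theory and Partial Differential Equations*, Springer INdAM Ser. 32, 233–253, 2019.

[15] M. Rodriguez Cartabia. Cucker-Smale model with time delay. *Discrete Contin. Dyn. Syst.*, 42:2409–2432, 2022.

[16] J. Shen. Cucker-Smale flocking under hierarchical leadership. *SIAM J. Appl. Math.*, 68:694–719, 2007/08.

[17] L. C. Young. An inequality of the Hölder type, connected with Stieltjes integration. *Acta Math.*, 67:251–282, 1936.
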